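# The Cost of Unknown Variances in Sparse Clustering: A Low-Degree Analysis

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Feature screening followed by a spectral method is a standard way to cluster high-dimensional data. [8] and [4] analyze this approach for the Gaussian mixture

$$X_i\overset{i.i.d.}{\sim}\sum_{k=1}^K\delta_kN_p(\bar\mu+\mu_k,\Sigma),\qquad i=1,\dots,n,\tag{1}$$

where $\sum_k\delta_k\mu_k=0$ and $\Sigma=\mathrm{diag}(\sigma_1^2,\dots,\sigma_p^2)$ is unknown. Let $y_i$ be the class of $X_i$, and define the feature strengths and the separation by

$$\kappa_j^2=\sum_k\delta_k\mu_{kj}^2/\sigma_j^2,\qquad \Delta=\min_{k\ne l}\|\Sigma^{-1/2}(\mu_k-\mu_l)\|.$$

The set $S=\{j:\kappa_j>0\}$ of useful features has at most $s\le p$ elements.

[4] clusters by sparse PCA, with $K$ bounded. It points out that the usual initialization, diagonal thresholding [9], loses its guarantee when the variances are unknown, and it falls back on the Kolmogorov–Smirnov screening of [8]. We ask how much of the lost guarantee can be recovered, and whether the answer depends on $K$.

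For a known common variance, lower bounds against low-degree polynomials are given in [11] for $K=2$ and in [7] for general $K$. When $K\le\sqrt n$, the barrier for $\Delta^2$ found in [7] is, up to logarithmic factors,

$$1+\min\Big\{\frac s{\sqrt n}+K\sqrt{\frac sn},\ K\sqrt{\frac pn}\Big\}.\tag{2}$$

The term $s/\sqrt n$ is the cost of diagonal thresholding, and it does not involve $K$. We show that unknown variances create a further barrier at

$$\psi=\sqrt{\frac Kn}\ \min\big\{s,\ s^{1/2}p^{1/4},\ \sqrt{Kp}\big\}.\tag{3}$$

Suppose that $K\le\sqrt n$, $K=o(s)$ and $\log p=o(n)$. Suppose also that the classes are balanced, $\|\kappa\|_\infty\le1$, $\|\kappa\|^2=O(\Delta^2)$ and $K\|\kappa\|_\infty^2=o(\Delta^2)$. We prove the following.

- A polynomial-time method clusters consistently when $\Delta^2\gg K+\psi\log(np)$.
- When $\Delta^2\ll\psi/D^{5/2}$ with $D\ge\log(np)$, there is a prior on such mixtures under which no polynomial of degree $D$ can tell whether two observations share a class, or whether a feature is useful.
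- Exhaustive search is consistent when $\Delta^2\gg\log K+s\sqrt{\log(np)/n}$, without knowing the variances.

For polylogarithmic $D$, the first two bounds match up to logarithmic factors whenever $\psi\ge K$. As usual, the low-degree bound is evidence of hardness, and is not a theorem about all polynomial-time algorithms.

For bounded $K$, the rate of diagonal thresholding is thus recovered. With equally strong useful features, screening needs $\kappa_j$ of order $n^{-1/4}$ up to logarithms, whereas the third-moment condition of [8], inherited by [4], needs $n^{-1/6}$. For growing $K$, the barrier exceeds (2) by a factor of up to $\sqrt K$, and a new regime appears for $\sqrt p<s<K\sqrt p$.

The rest of the paper has three parts. Section 2 gives the method and Section 3 the lower bound. Section 4 compares them and also treats approximately known variances. Throughout, $\lesssim$ and $\asymp$ hide absolute constants, $\|\cdot\|$ is the Euclidean or spectral norm, and $K$ is known. The clustering error is

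$$L(\hat y,y)=\min_\pi\frac1n\sum_{i=1}^nI(\hat y_i\ne\pi(y_i)),$$

where $\pi$ ranges over the permutations of $\{1,\dots,K\}$.

## 2 A Clustering Method Based on Correlation Screening

Put $t=3\log(np)$. In this section we assume

$$p\ge2,\qquad 2\le K\le\sqrt n,\qquad t\le\frac n{100},\qquad \frac1{2K}\le\delta_k\le\frac2K,\qquad\|\kappa\|_\infty\le1.\tag{4}$$

Let $n_0=\lceil8t\rceil$. The first $2n_0$ observations are used only to find the scale of each feature up to a constant. All other statistics are computed from the remaining $N=n-2n_0\ge n/2$ observations, and we write $\nu=N-1$.

Let $r_{jk}$ be the sample correlation of features $j$ and $k$. For a nonempty set $J$ of features not containing $j$, consider the test

$$\sum_{k\in J}\Big(r_{jk}^2-\frac1\nu\Big)>\frac{8t}{\nu}\Big\{\sum_{k,l\in J}\Big(r_{kl}^2-\frac1\nu\Big)\Big\}^{1/2}.\tag{5}$$

*Correlation screening* keeps feature $j$ if (5) holds for some singleton $J$, or for the set $J$ of all other features. The singleton tests are a scale-free relative of covariance thresholding [6]. Sums of squared correlations have been used to test independence [13] and to measure connectivity in gene networks [17]. A sparse PCA method that tolerates rescaling of the features is given in [3] for a single spike.

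If it is known that $\max_j|\sigma_j^2-1|\le\eta\le1/2$, one may instead use *diagonal thresholding*, which keeps $j$ if its sample variance exceeds $(1+\eta)(1+4\sqrt{t/\nu})$.

---

**Algorithm 1** Screened spectral clustering

**Input:** The data, the number of classes $K$, and a screening rule.

**Output:** Labels $\hat y\in\{1,\dots,K\}^n$.

1. Let $\hat\sigma_j$ be a median of $|X_{2i,j}-X_{2i-1,j}|$, $1\le i\le n_0$. Form $W\in\mathbb R^{N\times p}$ from the remaining observations by dividing feature $j$ by $\hat\sigma_j$.
2. Let $\hat S$ be the set kept by the screening rule, and let $W_0$ consist of the columns of $W$ in $\hat S$.
3. Compute the eigenvalues $\lambda_1\ge\dots\ge\lambda_N$ and unit eigenvectors $v_1,\dots,v_N$ of $G=W_0W_0^\top$. Set $\hat G=\sum_{r\le K}(\lambda_r-\lambda_{K+1})v_rv_r^\top$.
4. Cluster the rows of $\hat G^{1/2}$ by a polynomial-time constant-factor approximation to $K$-means, such as [1]. Label the first $2n_0$ observations arbitrarily.

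---

For comparison, define an exhaustive search estimator $\hat y^{\rm ES}$. Let $H$ be the $N\times N$ centering matrix. Minimize $\|HW-C\|_F$ over matrices $C$ with centered columns, at most $s$ nonzero columns and at most $K$ distinct rows. Then group the equal rows of the minimizer, again labelling the first $2n_0$ observations arbitrarily.

The first theorem bounds the error in terms of the discarded signal $\|\kappa_{\hat S^c}\|^2=\sum_{j\notin\hat S}\kappa_j^2$.

**Theorem 1** *Assume (4).*

*(i) For any screening rule, Algorithm 1 satisfies*

$$\mathbb EL(\hat y,y)\lesssim\frac{K(1+s/n)+\mathbb E\|\kappa_{\hat S^c}\|^2}{\Delta^2}+\mathbb P(\hat S\not\subseteq S)+\frac tn.$$

*(ii) If all features are kept, then $\mathbb EL(\hat y,y)\lesssim K(1+\sqrt{p/n})/\Delta^2+t/n$.*

*(iii) Exhaustive search satisfies $\mathbb EL(\hat y^{\rm ES},y)\lesssim\{\log K+s(K+\log p)/n\}/\Delta^2+t/n$.*

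*Proof:* We proceed in four steps.

**Step 1.** Scales and class sizes.

The variable $(X_{2i,j}-X_{2i-1,j})/\sigma_j$ has density at most $(4\pi)^{-1/2}$ and second moment $2+2\kappa_j^2\le4$. Its absolute value is therefore below $2/5$ with probability at most $1/4$, and above $4$ with probability at most $1/4$.

Let $N_k$ be the size of class $k$ among the last $N$ observations, and let $\mathcal E$ be the event

$$\tfrac25\le\hat\sigma_j/\sigma_j\le4\ \text{ for all }j,\qquad N\delta_k/2\le N_k\le2N\delta_k\ \text{ for all }k.$$

The Hoeffding and Chernoff bounds give $\mathbb P(\mathcal E^c)\le2pe^{-n_0/8}+2Ke^{-n/(32K)}\lesssim1/n$. This event and the first $2n_0$ observations together contribute $O(t/n)$ to the risk.

Condition on the first $2n_0$ observations and on all labels, and suppose that $\mathcal E$ holds. Then $W=\Theta+E$, where $\Theta$ is deterministic. Its rows are equal within classes and at least $\Delta/4$ apart across classes. The entries of $E$ are independent centered Gaussians, with variances at most $25/4$ that depend only on the column.

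Put $a_j=H(\mu_{y_i,j}/\sigma_j)_{i>2n_0}$. Since $\|a_j\|^2=\min_c\sum_kN_k(\mu_{kj}/\sigma_j-c)^2$, we have

$$N\kappa_j^2/2\le\|a_j\|^2\le2N\kappa_j^2.\tag{6}$$

The $j$-th column of $H\Theta$ is $(\sigma_j/\hat\sigma_j)a_j$.

**Step 2.** From matrix error to clustering error.

We use a variant of a standard argument [10]. Let $\Theta^*$ have $N$ rows that are equal within classes and at least $\Delta/4$ apart across classes. Let $C$ be a matrix of the same size whose rows are equal within each of at most $K$ estimated clusters. We claim that

$$\#\{\text{misclustered rows}\}\lesssim\|C-\Theta^*\|_F^2/\Delta^2.\tag{7}$$

Call row $i$ bad if $\|C_i-\Theta_i^*\|\ge\Delta/8$, and good otherwise. The number $n_b$ of bad rows is at most $64\|C-\Theta^*\|_F^2/\Delta^2$. Good rows in the same estimated cluster belong to the same class.

Suppose that $q$ classes have no good row, so that $q\le n_b/\min_kN_k$. Match each other class to an estimated cluster containing one of its good rows. These clusters are distinct, and all their good rows are labelled correctly. At most $q$ clusters remain, each with at most $\max_kN_k\le16\min_kN_k$ good rows. There are thus at most $17n_b$ errors, which proves (7).

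**Step 3.** The spectral embedding.

Write $W_0=\Theta_0+E_0$ for the kept columns. Let the columns of $V$, at most $K$ in number, be an orthonormal basis of the row space of $\Theta_0$. With $Y=W_0V$,

$$G=YY^\top+E_0(I-VV^\top)E_0^\top.$$

Let $\tau=\min_c\|E_0(I-VV^\top)E_0^\top-cI\|$. For the minimizing $c$, Weyl's inequality gives $|\lambda_r-c|\le\tau$ for all $r>K$. Hence both $\hat G$ and $YY^\top$ are within $2\tau$ of $G-\lambda_{K+1}I$ in spectral norm. Their difference has rank at most $2K$, so its nuclear norm is at most $8K\tau$.

The Powers–Størmer inequality [12] states that $\|A^{1/2}-B^{1/2}\|_F^2\le\|A-B\|_*$ for positive semidefinite $A$ and $B$. By the SVD, $(YY^\top)^{1/2}=YO^\top$ for some $O$ with orthonormal columns. Therefore

$$\|\hat G^{1/2}-\Theta_0VO^\top\|_F^2\le\Lambda:=16K\tau+2\|E_0V\|_F^2.$$

The matrix $\Theta_0VO^\top$ has at most $K$ distinct rows, with the same mutual distances as the rows of $\Theta_0$. The matrix $C_0$ of fitted $K$-means centers thus satisfies $\|C_0-\Theta_0VO^\top\|_F^2\lesssim\Lambda$.

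Apply (7) to the block matrices $C=(C_0,0)$ and $\Theta^*=(\Theta_0VO^\top,H\Theta_{\hat S^c})$. By (6), the number of errors is at most a constant times

$$(\Lambda+N\|\kappa_{\hat S^c}\|^2)/\Delta^2.$$

**Step 4.** Bounds for the noise.

If $\hat S\subseteq S$, then $\Lambda\le18K\|E_S\|^2$. Since $\mathbb E\|E_S\|^2\lesssim N+s$, part (i) follows.

If all features are kept, then $V$ is deterministic and $\mathbb E\|EV\|_F^2\lesssim NK$. The matrix $E(I-VV^\top)E^\top$ is distributed as $\sum_{j\le p}\omega_jg_jg_j^\top$, with independent $g_j\sim N(0,I_N)$ and $0\le\omega_j\le25/4$. For a fixed unit vector $u$, Bernstein's inequality gives

$$\Big|\sum_j\omega_j\{(u^\top g_j)^2-1\}\Big|\lesssim\sqrt{px}+x$$

with probability at least $1-2e^{-x}$. A union bound over a $1/4$-net of size $9^N$ gives $\mathbb E\tau\lesssim\sqrt{Np}+N$. This proves (ii).

For (iii), the feasible set contains $H\Theta$ and is a union of at most $K^Np^s$ subspaces, each of dimension at most $Ks$. Enlarge each subspace by adjoining $H\Theta$. The minimizer satisfies $\|C-H\Theta\|_F^2\le2\langle E,C-H\Theta\rangle$. Thus $\|C-H\Theta\|_F$ is at most twice the largest norm of the projection of $E$ on an enlarged subspace. A chi-square tail bound and a union bound give

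$$\mathbb E\|C-H\Theta\|_F^2\lesssim Ks+N\log K+s\log p.$$

Now apply (7) with $\Theta^*=H\Theta$. ∎

It remains to bound the discarded signal. The signal parts of the useful features lie in a space of dimension less than $K$, so many of them cannot all be nearly uncorrelated. The next theorem makes this quantitative, with no lower bound on the individual $\kappa_j$.

**Theorem 2** *Assume (4).*

*(i) Correlation screening satisfies $\mathbb P(\hat S\not\subseteq S)\le1/n$ and*

$$\mathbb E\|\kappa_{\hat S^c}\|^2\lesssim K\|\kappa\|_\infty^2+\sqrt{\frac{Kst}{n}\min\{s,\ \sqrt p+\|\kappa\|^2\}}.$$

*(ii) If $\max_j|\sigma_j^2-1|\le\eta\le1/2$, diagonal thresholding satisfies $\mathbb P(\hat S\not\subseteq S)\le1/n$ and $\mathbb E\|\kappa_{\hat S^c}\|^2\lesssim s(\eta+\sqrt{t/n})$.*

*Proof:* Condition as in the proof of Theorem 1. The event $\mathcal E^c$ contributes $O(\|\kappa\|^2/n)$ to the expected discarded signal. Both bounds absorb this because $\|\kappa\|^2\le s$. We therefore assume $\mathcal E$, except in the bounds on false selections, which do not use it.

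Identify the range of $H$ with $\mathbb R^\nu$. The $j$-th centered column of the data is $\sigma_jx_j$, where $x_j=a_j+z_j$ and the $z_j\sim N(0,I_\nu)$ are independent. Define

$$u_j=x_j/\|x_j\|,\qquad F_j=u_ju_j^\top-I/\nu,\qquad\Gamma=\sum_{k\in J}F_k.$$

Then $\langle F_j,F_k\rangle=r_{jk}^2-1/\nu$ and $\operatorname{tr}\Gamma=0$. Test (5) reads

$$T:=u_j^\top\Gamma u_j>8t\|\Gamma\|_F/\nu,$$

and $\Gamma$ is independent of $u_j$. Part (i) takes four steps.

**Step 1.** Useless features.

Let $j\notin S$ and condition on $\Gamma$. The Gaussian chaos inequality [2, Example 2.12] bounds $z_j^\top\Gamma z_j$ by $2\|\Gamma\|_F\sqrt t+2\|\Gamma\|t\le4t\|\Gamma\|_F$, except with probability $e^{-t}$. The norm $\|z_j\|$ is independent of $u_j$, and $\mathbb P(\|z_j\|^2\ge\nu/2)\ge1/2$. Hence (5) holds with probability at most $2e^{-t}$. There are at most $p^2$ tests, and $2p^2e^{-t}\le1/n$.

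**Step 2.** Moments of one column.

Write $a_k=\|a_k\|w_k$ with $w_k$ a unit vector, chosen arbitrarily if $a_k=0$. Rotational symmetry about $w_k$ gives

$$\mathbb EF_k=\beta_k(w_kw_k^\top-I/\nu)$$

for a scalar $\beta_k$. Let $M$ be Poisson with mean $\|a_k\|^2/2$. The Poisson representation of the noncentral chi-square law gives $\mathbb E(u_k^\top w_k)^2=\mathbb E\{(1+2M)/(\nu+2M)\}$. Hence

$$\beta_k=\mathbb E\frac{2M}{\nu+2M}=\|a_k\|^2\,\mathbb E\frac1{\nu+2+2M}.$$

By Jensen's inequality and (6),

$$0\le\beta_k\le1,\qquad\beta_k\asymp\|a_k\|^2/\nu\asymp\kappa_k^2.\tag{8}$$

For a fixed symmetric matrix $Q$, the gradient of $x\mapsto x^\top Qx/\|x\|^2$ has norm at most $2\|Qx\|/\|x\|^2$. We have $\mathbb E\|Qx_k\|^4\lesssim(\|Qa_k\|^2+\|Q\|_F^2)^2$. Also $\mathbb E\|x_k\|^{-8}\lesssim\nu^{-4}$, because $\|x_k\|^2$ stochastically dominates $\chi^2_\nu$. The Gaussian Poincaré inequality and Cauchy–Schwarz now give

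$$\operatorname{Var}(u_k^\top Qu_k)\lesssim\beta_k\|Qw_k\|^2/\nu+\|Q\|_F^2/\nu^2.\tag{9}$$

**Step 3.** The power of one test.

Fix $j\in S$ and $J$, and put

$$B=\sum_{k\in J}\beta_k,\qquad q=\sum_{k\in J}\beta_k(w_j^\top w_k)^2,\qquad e=\beta_jq,\qquad\rho=\frac{\sqrt{|J|}+B}{\nu}.$$

By independence and $\|F_k\|_F\le1$,

$$\mathbb ET=e-\beta_jB/\nu\ge e-\rho,\qquad\mathbb E\|\Gamma\|_F^2\le|J|+B^2\le\nu^2\rho^2.\tag{10}$$

The positive semidefinite matrix $\sum_{k\in J}\beta_kw_kw_k^\top$ has norm at most $B$, so it maps $w_j$ to a vector of squared length at most $Bq$. It follows that

$$\mathbb E\|\Gamma w_j\|^2\le\|(\mathbb E\Gamma)w_j\|^2+\sum_{k\in J}\mathbb E(u_k^\top w_j)^2\le2Bq+\frac{2B^2}{\nu^2}+q+\frac{|J|}\nu.$$

Applying (9) to $u_j$ with $Q=\Gamma$ gives $\mathbb E\operatorname{Var}(T\mid\Gamma)\lesssim\rho e+\rho^2$.

Next, $\mathbb E(T\mid\Gamma)=\beta_jw_j^\top\Gamma w_j$ is a sum of independent terms. By (9) with $Q=w_jw_j^\top$, its variance is at most a constant times $\beta_j^2(q/\nu+|J|/\nu^2)$. Altogether,

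$$\operatorname{Var}(T)\lesssim\rho e+\rho^2.$$

If $e\ge4\rho$, the Chebyshev and Markov inequalities and (10) show that (5) fails with probability at most

$$\mathbb P(T\le e/2)+\mathbb P(8t\|\Gamma\|_F/\nu\ge e/2)\lesssim t\rho/e.$$

Hence $e\,\mathbb P(j\notin\hat S)\lesssim t\rho$ for every $J$ used by the screening rule. This is trivially true when $e<4\rho$ as well.

Let $e_j=\sum_{k\ne j}\beta_j\beta_k(w_j^\top w_k)^2$. First take $J$ to be all other features. Then take the singleton that gives the largest term of $e_j$, which is at least $e_j/s$. The two choices yield

$$e_j\,\mathbb P(j\notin\hat S)\lesssim\frac tn\min\{s,\ \sqrt p+\|\kappa\|^2\}.\tag{11}$$

**Step 4.** The discarded signal.

We use the argument behind the Welch bound [16]. Each $a_j$ is constant on classes, so $\Phi=\sum_{j\in S\setminus\hat S}\beta_jw_jw_j^\top$ has rank at most $K$. Therefore

$$\frac{(\operatorname{tr}\Phi)^2}{K}\le\|\Phi\|_F^2\le(\max_j\beta_j)\operatorname{tr}\Phi+\sum_{j\in S\setminus\hat S}e_j,$$

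which gives

$$\operatorname{tr}\Phi\le K\max_j\beta_j+\Big(K\sum_{j\in S\setminus\hat S}e_j\Big)^{1/2}.$$

Taking expectations and using Jensen's inequality, (8) and (11) proves (i).

For (ii), the sample variance of feature $j$ is $\sigma_j^2\|x_j\|^2/\nu$. If $j\notin S$, then $\|x_j\|^2\le\nu+4\sqrt{\nu t}$ except with probability $e^{-t}$. A union bound gives the first claim.

If $j\in S$, Gaussian and chi-square tail bounds give $\|x_j\|^2\ge\nu+\|a_j\|^2-O(\sqrt{\nu t})$ except with probability $2e^{-t}$. On this event, feature $j$ is discarded only if $\kappa_j^2\lesssim\eta+\sqrt{t/n}$. Summing over $S$ completes the proof. ∎

## 3 A Lower Bound for Low-Degree Polynomials

We now construct mixtures in which each useful feature has slightly less noise, so that its total variance does not reveal it. Take $\delta_k=1/K$ and $\bar\mu=0$. Let $\xi_j\sim\mathrm{Bernoulli}(\varepsilon)$ and $g_{kj}\sim N(0,1)$ be independent, and put $\bar g_j=K^{-1}\sum_kg_{kj}$. Set

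$$\mu_{kj}=\sqrt\theta\,\xi_j(g_{kj}-\bar g_j),\qquad\sigma_j^2=1-\theta(1-1/K)\xi_j.\tag{12}$$

Sparse Gaussian centers are used with a known variance in [7]. Offsetting the signal by the noise covariance is a device from [15], where a non-diagonal $\Sigma$ cancels the whole between-class covariance of two classes. Here only the diagonal can be cancelled, and the task is to bound the information that remains.

In this section, expectations are taken over the prior (12), the labels and the noise.

**Theorem 3** *Let $n,K,D\ge2$, $0<\varepsilon\le1$ and $0<\theta\le1/2$. Put*

$$R=\max\{1,p\varepsilon^2\},\qquad\zeta=\theta^2\max\Big\{R,\ \frac{nR}{K^2},\ \frac{n\sqrt R}{K}\Big\},$$

*and suppose that $D^5\zeta\le1/512$. Let $\mathcal B$ be either $\{y_1=y_2\}$ or $\{\xi_1=1\}$. Then every polynomial $f$ of degree at most $D$ in the entries of the data matrix $X$ satisfies*

$$\big(\mathbb E[f(X)\mid\mathcal B]-\mathbb Ef(X)\big)^2\le512\,D^5\zeta\,\operatorname{Var}f(X).$$

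*Proof:* We use Theorem 2.2 of [14]. It states that if $Z$ has independent $N(0,1)$ entries and is independent of $(x,Y)$, whose moments are finite, then every polynomial $f$ of degree at most $D$ satisfies

$$\{\mathbb E[xf(Y+Z)]\}^2\le\mathbb E[f(Y+Z)^2]\sum_{|\alpha|\le D}\frac{c_\alpha^2}{\alpha!}.\tag{13}$$

Here $\alpha\in\mathbb N^{n\times p}$, and $c_\alpha$ is the joint cumulant of $x$ and of $\alpha_{ij}$ copies of each $Y_{ij}$. As in [7], we evaluate the cumulants by conditioning on the latent variables.

Take $x=I(\mathcal B)-\mathbb P(\mathcal B)$, so that $\mathbb E[xf]=\mathbb P(\mathcal B)(\mathbb E[f\mid\mathcal B]-\mathbb Ef)$. After centering $f$, it suffices to put the data in the form required by (13) and to bound the sum there by $512D^5\zeta\,\mathbb P(\mathcal B)^2$.

**Step 1.** Reduction to colored multigraphs.

Define the $n\times n$ matrix $A$ by $A_{ii}=0$ and $A_{ii'}=I(y_i=y_{i'})-1/K$ for $i\ne i'$. Given $(y,\xi)$, the columns of $X$ are independent with laws $N(0,I+\theta\xi_jA)$.

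The matrix $A+(1-1/K)I$ is the conditional covariance of $(g_{y_i,1}-\bar g_1)_i$, so $A\succeq-I$. We may therefore realize $\sqrt2X$ as $Y+Z$, where the columns of $Y$ are conditionally independent with laws $N(0,I+2\theta\xi_jA)$.

Call $\omega=(\{i,i'\},j)$, with $i<i'$, an edge of color $j$. Put $V_\omega=\xi_jA_{ii'}$ and $h_\omega=h_{ij}h_{i'j}$. Then

$$\mathbb E[e^{\langle h,Y\rangle}\mid y,\xi]=\exp\Big(\tfrac12\|h\|_F^2+2\theta\sum_\omega V_\omega h_\omega\Big).$$

The first term in the exponent is deterministic and cancels from the following ratio. Thus, as power series in $h$,

$$\sum_\alpha\frac{c_\alpha}{\alpha!}h^\alpha=\frac{\mathbb E[xe^{\langle h,Y\rangle}]}{\mathbb Ee^{\langle h,Y\rangle}}=\sum_{m\ge1}\frac{(2\theta)^m}{m!}\sum_{\omega_1,\dots,\omega_m}\operatorname{cum}(x,V_{\omega_1},\dots,V_{\omega_m})\prod_{l=1}^mh_{\omega_l}.$$

A monomial $h^\alpha$ of degree $2m$ arises from at most $(2m)!/\alpha!$ sequences, since each sequence gives a different ordering of its $2m$ factors. By Cauchy–Schwarz and $\binom{2m}m\le4^m$,

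$$\sum_{|\alpha|\le D}\frac{c_\alpha^2}{\alpha!}\le\sum_{1\le m\le D/2}(4\theta)^{2m}\sum_{\omega_1,\dots,\omega_m}\operatorname{cum}(x,V_{\omega_1},\dots,V_{\omega_m})^2.\tag{14}$$

**Step 2.** The sequences that contribute.

A sequence $\omega_1,\dots,\omega_m$ defines a multigraph on the observations that it touches. If $\mathcal B=\{y_1=y_2\}$, then $x=A_{12}$, and we add an uncolored edge $\{1,2\}$. If $\mathcal B=\{\xi_1=1\}$, we add no edge and replace $x$ by $\xi_1$, which leaves the cumulant unchanged.

Let the multigraph have $v$ vertices, $b$ connected components and $c$ colors. It has no loops, so $v\ge2b$. This is where the choice of variances in (12) enters. A nonzero cumulant imposes three further restrictions.

First, every vertex has degree at least two. If $i$ has degree one, then averaging over $y_i$ annihilates every mixed moment containing its edge. Thus $v\le m+1$ in the first case and $v\le m$ in the second.

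Second, when $x=\xi_1$, color $1$ must occur. Otherwise $x$ is independent of the other variables.

Third, form a bipartite multigraph on the $b$ components and the $c$ colors, in which each $\omega_l$ joins its component to its color. If it is disconnected, the variables split into two independent families and the cumulant vanishes. It must therefore be connected, and

$$c\le m-b+1.\tag{15}$$

**Step 3.** The size of a cumulant.

For a collection $F$ of edges, let $\operatorname{rk}F$ be the number of edges in a spanning forest. The probability that every edge of $F$ joins equal labels is $K^{-\operatorname{rk}F}$. Removing an edge lowers the rank by at most one. Expanding the product therefore gives

$$\Big|\mathbb E\prod_{\{i,i'\}\in F}A_{ii'}\Big|\le\sum_{F'\subseteq F}K^{-|F\setminus F'|-\operatorname{rk}F'}\le2^{|F|}K^{-\operatorname{rk}F}.$$

Rank is subadditive, and the whole multigraph has rank $v-b$. For any partition $\pi$ of the $m+1$ variables, each color appears in at least one block. The product of the moments of the blocks is thus at most $2^{m+1}\varepsilon^cK^{-(v-b)}$ in absolute value.

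The absolute values of the coefficients in the moment–cumulant formula sum to $\sum_\pi(|\pi|-1)!$. This counts ordered partitions with $x$ in the first block, so it is at most $(m+1)^m$. Hence

$$|\operatorname{cum}(x,V_{\omega_1},\dots,V_{\omega_m})|\le2^{m+1}(m+1)^m\varepsilon^cK^{-(v-b)}.\tag{16}$$

**Step 4.** Summation.

Fix $m$ and one of the at most $m^3$ triples $(v,b,c)$. The vertices and colors can be chosen in at most $\mathcal N$ ways, where $\mathcal N=n^{v-2}p^c$ in the first case and $\mathcal N=n^vp^{c-1}$ in the second. Given these, there are at most $\{(m+1)^3/2\}^m$ sequences.

Put $u=v-2b\ge0$. Let $b'=b-1$ in the first case and $b'=b$ in the second. In both cases $2b'+u\le m$, and (15) gives

$$\begin{aligned}
\theta^{2m}\mathcal N\varepsilon^{2c}K^{-2(v-b)}
&\le\mathbb P(\mathcal B)^2\,\theta^{2m}\,n^{2b'+u}K^{-2(b'+u)}R^{m-b'}\\
&=\mathbb P(\mathcal B)^2\Big(\frac{\theta^2n\sqrt R}{K}\Big)^{2b'}\Big(\frac{\theta^2nR}{K^2}\Big)^{u}(\theta^2R)^{m-2b'-u}\\
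&\le\mathbb P(\mathcal B)^2\zeta^m.
\end{aligned}$$

By (16), the $m$-th term of (14) is at most

$$4m^3\,32^m(m+1)^{5m}\zeta^m\,\mathbb P(\mathcal B)^2\le(256D^5\zeta)^m\,\mathbb P(\mathcal B)^2,$$

because $4m^3\le8^m$ and $m+1\le D$. Summing the geometric series completes the proof. ∎

The proof also explains the choice of test (5). The factor $(\theta^2n\sqrt R/K)^2$ comes from two observations joined by edges of two colors $j$ and $k$. The corresponding polynomial is $\sum_{i\ne i'}X_{ij}X_{i'j}X_{ik}X_{i'k}$, which is essentially a squared correlation with its null mean removed.

## 4 Comparison of the Upper and Lower Bounds

We now allow partial knowledge of the variances. For $\eta\in[n^{-1/2},\infty]$, let

$$\psi_\eta=\min\{s\eta,\psi\}.$$

Fix a constant $c_0\ge1$ and a sequence $\gamma\to0$ with $(K+\log s)/s=o(\gamma)$. Such a sequence exists whenever $K=o(s)$. Let $\mathcal P(d)$ be the class of mixtures (1) with $1/(2K)\le\delta_k\le2/K$, $|S|\le s$, $\|\kappa\|_\infty\le1$, and

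$$\Delta^2\ge d,\qquad\max_j|\sigma_j^2-1|\le\eta,\qquad\|\kappa\|^2\le c_0\Delta^2,\qquad K\|\kappa\|_\infty^2\le\gamma\Delta^2.\tag{17}$$

The choice $\eta=\infty$ leaves the variances unrestricted.

The third condition in (17) holds if the standardized between-class covariance has $K-1$ nonzero eigenvalues of comparable size, which is the population form of the conditioning assumption in [4]. For $s$ equally strong features, the fourth condition amounts to $K=o(s)$. Correlation screening needs a condition of this kind: if the useful features follow the nonconstant columns of a normalized $K\times K$ Hadamard matrix and the classes have equal weights, all population correlations vanish.

**Theorem 4** *Let $n\to\infty$ with $2\le K\le\sqrt n$, $K=o(s)$ and $\log p=o(n)$.*

*(i) If $d/\{K+\psi_\eta\log(np)\}\to\infty$, then Algorithm 1, with a screening rule chosen from $(n,p,s,K,\eta)$, satisfies $\sup_{\mathcal P(d)}\mathbb EL(\hat y,y)\to0$.*

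*(ii) Suppose that $D\ge\log(np)$, $d>0$ and $D^{5/2}d/\psi_\eta\to0$. Then the prior (12) with $\varepsilon=s/(2p)$ and $\theta=2d/s$ gives $\mathcal P(d)$ probability tending to one. For both events $\mathcal B$ in Theorem 3,*

$$\sup_{1\le\deg f\le D}\frac{|\mathbb E[f(X)\mid\mathcal B]-\mathbb Ef(X)|}{\sqrt{\operatorname{Var}f(X)}}\to0.$$

*In particular, the smallest mean squared error of a polynomial of degree at most $D$ for estimating $I(\mathcal B)$ is $1-o(1)$ times that of the best constant.*

*(iii) If $d/\{\log K+s\sqrt{\log(np)/n}\}\to\infty$, then $\sup_{\mathcal P(d)}\mathbb EL(\hat y^{\rm ES},y)\to0$, even for $\eta=\infty$.*

*Proof:* Condition (4) holds for large $n$, and $t/n\to0$. For (i), consider three cases.

If $s\eta<\psi$, use diagonal thresholding. Here $\eta<\sqrt{K/n}\le1/2$ and $Ks/n\le s/\sqrt n\le s\eta$. Theorems 1(i) and 2(ii) bound the risk by a constant times $(K+\sqrt t\,s\eta)/d+t/n$.

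If $s\eta\ge\psi$ and $s>K\sqrt p$, keep all features. Then $\psi=K\sqrt{p/n}$, and Theorem 1(ii) applies.

In the remaining case, use correlation screening. Now $\psi^2=(Ks/n)\min\{s,\sqrt p\}$. From $s\le K\sqrt p$ and $K^2\le n$ we get $Ks/n\le\min\{s,\sqrt p\}$, and hence $Ks/n\le\psi$. Theorems 1(i) and 2(i), together with (17), give

$$\mathbb EL(\hat y,y)\lesssim\gamma+\frac{K+\sqrt t\,\psi}{d}+\sqrt{\frac{c_0t\psi}{d}}+\frac tn\to0.$$

For (ii), note that $\psi_\eta\le s\min\{\eta,1\}$. Hence $\theta\log s\to0$, and $\theta\le\min\{\eta,1/2\}$ for large $n$. This gives the condition on the variances in (17).

Since $s\to\infty$, we have $|S|=(1+o_P(1))s/2$. Since $K=o(s)$, all singular values of the Gaussian matrix $(g_{kj})_{k\le K,\,j\in S}$ equal $(1+o_P(1))\sqrt{s/2}$. All squared standardized distances between distinct centers therefore equal $(2+o_P(1))d$, uniformly over pairs. With probability tending to one, this gives $\Delta^2\ge d$ and

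$$\|\kappa\|^2=\frac1{2K^2}\sum_{k,l}\|\Sigma^{-1/2}(\mu_k-\mu_l)\|^2\le\Delta^2.$$

For $j\in S$, the variable $K\kappa_j^2\sigma_j^2/\theta$ is $\chi^2_{K-1}$. A union bound gives $K\|\kappa\|_\infty^2\lesssim\theta(K+\log s)$ with probability tending to one. This is $o(\gamma d)$, and it also implies $\|\kappa\|_\infty\le1$. Thus the prior concentrates on $\mathcal P(d)$.

Finally, $R\le\max\{1,s^2/p\}$ and $n\ge K^2$, so

$$\zeta\le\frac{4d^2n}{K}\max\Big\{\frac1{s^2},\ \frac1{s\sqrt p},\ \frac1{Kp}\Big\}=\frac{4d^2}{\psi^2}.$$

Hence $D^5\zeta\to0$, and Theorem 3 applies. The best polynomial lowers the mean squared error of the best constant, $\mathbb P(\mathcal B)\{1-\mathbb P(\mathcal B)\}$, by at most $512D^5\zeta\,\mathbb P(\mathcal B)^2$. Since $\mathbb P(\mathcal B)\le1/2$, the last claim of (ii) follows.

Part (iii) follows from Theorem 1(iii), because $(K+\log p)/n\lesssim\sqrt{t/n}$. ∎

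Table 1 illustrates the three regimes. In the second row, the singleton tests alone and the method without screening are both guaranteed to work only above $n^{3/4}$. The sum over all features in (5) reaches $n^{11/16}$, which matches the lower bound.

Table 1: Order of $\Delta^2$, up to logarithmic factors, when $K=n^{1/4}$ and $p=n^2$. The two threshold columns give the common order of the bounds in Theorem 4(i) and (ii).

| $s$ | Sufficient for exhaustive search | Threshold, $\eta=n^{-1/2}$ | Threshold, $\eta=\infty$ | Screening for $\eta=\infty$ |
|---|---|---|---|---|
| $n^{7/8}$ | $n^{1/8}$ | $n^{3/8}$ | $n^{1/2}$ | largest correlation |
| $n^{9/8}$ | $n^{3/8}$ | $n^{5/8}$ | $n^{11/16}$ | sum of squared correlations |
| $n^{11/8}$ | $n^{5/8}$ | $n^{3/4}$ | $n^{3/4}$ | none |

The column $\eta=n^{-1/2}$ agrees with the known-variance barrier (2). More generally, when $s\le\sqrt p$ we have $\psi_\eta=s\min\{\eta,\sqrt{K/n}\}$. Knowing every variance to relative accuracy $\sqrt{K/n}$ then leaves the barrier exactly where it is with no such knowledge.

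The term $K$ in Theorem 4(i) comes only from the clustering step. For $s\le K\sqrt p$, Theorem 2 shows that correlation screening discards only $o(\Delta^2)$ of the signal on $\mathcal P(d)$ as soon as $d\gg\psi\log(np)$, whatever the size of $\psi$. We have not determined the clustering threshold when $\psi_\eta\ll K$, where the non-sparse problem left after screening has computational barriers of its own [5]. It would also be interesting to derive the barrier (3) by a reduction from a standard average-case hardness assumption.
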